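# Aggregate Query Stability in Well-Structured Data-Aware Business Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query is stable if no execution of the processes working on a database can change its answer. Savković, Marengo and Nutt studied this property for conjunctive queries and insert-only processes. They left open aggregates in queries, aggregates in rules, and parallel activities. We settle all three for processes with well-structured control.

These processes have existential conditions with negated atoms, and quantifier-free bulk insertions and deletions. The relations they test must stay in a decidable, hereditary, labelled well-quasi-ordered class, such as the hierarchies of bounded depth. They also maintain numeric tables of arbitrary shape, which they update by linear group-by sums and never test.

For every such process and every query built from quantifier-free selections, sums and products, we compute a number $N$, independent of the data, such that every future answer is an affine combination of answers reachable within $N$ steps. Hence stability is decidable, and in polynomial time in the data, even with unboundedly many fresh values and process instances. In contrast, stability of a Boolean conjunctive query is undecidable for the same processes, and stability of an average is undecidable for the positive processes of Savković et al.

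## 1 Introduction

The figures in a business report come from a database on which processes are still at work. Savković, Marengo and Nutt [21] call a query *stable* if no execution of these processes can change its answer. They determine the complexity of stability for conjunctive queries over Monotonic Data-aware Business Processes (MDBPs), which only insert data. Reports, however, consist largely of counts and sums. Their paper ends by asking about aggregate queries, aggregates in process rules, and parallel activities in interacting instances.

For example, consider a shop in which customers have orders and orders have items. Adding an item raises the amount due from the customer. Items are shipped independently of each other. Cancelling an order removes all its unshipped items and credits the sum of their prices. An auditor asks, for each customer, for the amount due minus the total price of that customer's items. Both terms keep changing, and the query is stable only because the changes cancel. Stability of aggregates thus includes the verification of conservation laws.

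Cancellation defeats the usual methods. The encodings in [21] compute maximal extensions of the database, which suffices only for monotone queries. Well-quasi-orders [1, 9] decide, for many systems with unbounded data, whether a given finite pattern can appear. But no such pattern certifies that a sum is wrong, since further rows may restore its value. Exact reachability is undecidable for these systems in general [7].

**Approach.** We address three questions. (1) How can aggregates, deletions and parallelism be modelled together? (2) Why should finitely many executions determine whether a sum can change? (3) Which restrictions are needed?

(1) **Processes with ledgers.** We split the database into *control relations*, which the process tests and rewrites, and a *ledger* of numeric tables, which it updates linearly but does not test (Section 2). Only the control relations are subject to a structural restriction. They must stay in a *tame* class, one that is decidable, hereditary and labelled well-quasi-ordered (Section 3). This is the kind of hypothesis under which the appearance of a pattern is known to be decidable.

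(2) **A finite horizon.** Our main result is Theorem 9. From the class, the process and the query one can compute $N$ such that, from any database whose executions stay in the class, the answers reachable in $N$ steps affinely span all reachable answers. The same $N$ works although the dimension of the space of answers grows with the database. The proof rests on a finite basis theorem for definable functions (Section 5), and it yields the decision procedures (Section 6).

(3) **Limits and instances.** Duplicate elimination cannot be added to the queries, and decidability of stability for conjunctive queries is no substitute for tameness (Section 4). The theorem applies to hierarchical data with Petri net control, to Petri nets with ordered data, and to all read-only-write-only MDBPs (Section 7).

Sections 8 and 9 discuss earlier work and what remains open.

## 2 Data-Aware Business Processes with Ledgers

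We call our processes LDBPs.

**Notation.** Structures are finite, nonempty, and over a finite relational schema $\sigma$. Nullary relations are allowed. We use the same letter for a structure and its universe. Substructures are induced, and embeddings preserve and reflect all relations. Atomic formulas include equalities, and $r\ge2$ bounds their number of arguments.

We write $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$. A *quantifier-free function* is a rational linear combination of expressions $[\varphi]$ with $\varphi$ quantifier-free. These functions are closed under sums and products.

**Configuration.** Besides $\sigma$ there are finitely many *tables*, each with an arity. A configuration $\mathcal C=\langle S,m\rangle$ consists of a $\sigma$-structure $S$, the *control structure*, and a *ledger* $m$. The ledger assigns a rational number $m(T,\bar b)$ to every *cell*, that is, to every table $T$ and tuple $\bar b$ over $S$ of the arity of $T$.

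**Process Model.** A process model $\mathcal P$ is a finite set of transitions. A transition $t$ has a nonempty tuple $\bar x$ of *parameters* and three components:

1. a quantifier-free *execution condition* $E_t(\bar x)$;
2. for each $R\in\sigma$, a quantifier-free *update formula* $\psi_{t,R}(\bar x;\bar y)$;
3. finitely many *postings* of the form
$$T(\bar u)\mathrel{+}= c\cdot T'(\bar z)\quad\text{if }\theta(\bar x,\bar z).$$

In a posting, $c$ is rational, $\theta$ is quantifier-free, $\bar z$ consists of distinct variables not in $\bar x$, and every variable of $\bar u$ occurs in $\bar x$ or $\bar z$. All formulas are over $\sigma$.

Existential variables of a condition are treated as parameters. A constant is represented by a unary relation that marks it and a parameter required to carry the mark.

**Execution.** The step $t(\bar a)$ is possible in $\langle S,m\rangle$ if $S\models E_t(\bar a)$. It replaces each $R$ by $\{\bar b\mid S\models\psi_{t,R}(\bar a;\bar b)\}$. Moreover, for each posting and each $\bar e$ with $S\models\theta(\bar a,\bar e)$, it adds $c\cdot m(T',\bar e)$ to the cell of $T$ addressed by $\bar u$. All right-hand sides refer to the old configuration. An execution is a finite sequence of steps.

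A posting is thus a group-by sum. A *unit table* $\mathit{One}$, which is 1 everywhere and never updated, provides counts. It also lets us keep an untested relation as a 0/1 table: all tuples satisfying $\theta$ are inserted by posting $\mathit{One}(\bar z)-T(\bar z)$ to $T(\bar z)$.

**Fresh Values.** An execution uses only finitely many fresh values, so we supply them in advance. We assume that $\sigma$ contains a unary relation $\mathit{Time}$ and a linear order $<$ on its elements, the timestamps. Neither is ever updated.

A *padding* of $\mathcal C$ adds finitely many new elements, possibly none. They occur in no fact, except that some may be timestamps, placed anywhere in the order. Each table is declared *stored*, *unit* or *input*. Its new cells then hold 0, 1 or arbitrary numbers, respectively. Input tables represent numbers, such as prices, that arrive with fresh values.

**Example 1.** In the shop, $\mathit{Price}$ is an input table and $\mathit{Due}$ is stored. The transition $\mathit{add}(i,o,c)$ requires $\mathit{Open}(o,c)$ and an unused identifier $i$. It marks $i$ as used, inserts $\mathit{Item}(i,o,c)$ and posts $\mathit{Price}(i)$ to $\mathit{Due}(c)$. The transition $\mathit{cancel}(o,c)$ deletes the unshipped items of $o$ and has the posting
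$$\mathit{Due}(c)\mathrel{+}=-\mathit{Price}(z)\quad\text{if }\mathit{Item}(z,o,c)\wedge\neg\mathit{Shipped}(z).$$

**MDBPs.** We also recall the model of [21]. Process instances walk through a finite graph of places. Each carries a fixed input record $\mathit{In}(\bar s)$, which includes its start time. An edge has an execution condition and a writing rule $R(\bar u)\leftarrow B$. The condition and $B$ are safe conjunctive queries over the database and the record, possibly with negated atoms and comparisons to constants. Traversing the edge inserts all answers of the rule. New instances with arbitrary records may start at a distinguished place.

An MDBP is *positive* if it has no negated atoms. It is *rowo* if no relation is both read and written.

## 3 The Query Stability Problem

*Aggregate queries* are given by the grammar
$$Q::=c\;\mid\;[\varphi]\;\mid\;T(\bar u)\;\mid\;Q+Q\;\mid\;Q\cdot Q\;\mid\;\textstyle\sum_y Q,$$
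where $c$ is rational and $\varphi$ is quantifier-free. The free variables $\bar g$ are the grouping variables. The answer $Q(\mathcal C)$ is a function from $S^{|\bar g|}$ to $\mathbb Q$, and an empty sum is 0. This covers nested COUNT and SUM over joins with negated atoms and comparisons. The auditor's query is
$$\mathit{Due}(c)-\textstyle\sum_{i}\sum_{o}[\mathit{Item}(i,o,c)]\cdot\mathit{Price}(i).$$

**Definition 2 (Query Stability).** A query $Q$ is *stable in* $\mathcal C$ if $Q(\mathcal C')=Q(\mathcal C)$ for every $\mathcal C'$ reachable from $\mathcal C$.

- *Open stability* asks whether $Q$ is stable in every padding of a given configuration.
- *Uniform stability* over a class $\mathcal I$ of structures asks whether $Q$ is stable in every $\langle S,m\rangle$ with $S\in\mathcal I$, where stored tables are 0, unit tables are 1, and input tables are arbitrary.

Other questions reduce to these. Suppose the statement "$Q_1=Q_2$ for all groups satisfying $\varphi$" holds initially. Then it is an invariant iff $[\varphi]\cdot(Q_1-Q_2)$ is stable. An average $\mathit{Sum}/\mathit{Count}$ with present value $a$ keeps this value whenever it is defined iff $\mathit{Sum}-a\cdot\mathit{Count}$ is stable.

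**Definition 3 (Restriction on LDBPs).** An isomorphism-closed class $\mathcal K$ of structures is *tame* if it has three properties.

- **Decidable:** membership in $\mathcal K$ is decidable.
- **Hereditary:** $\mathcal K$ is closed under substructures.
- **Labelled well-quasi-ordered:** whenever the elements of $C_1,C_2,\ldots\in\mathcal K$ are labelled from one finite set, there are $i<j$ and a label-preserving embedding $C_i\to C_j$.

A configuration is *confined* to $\mathcal K$ if all control structures reachable from it, including its own, belong to $\mathcal K$. We then call the process *well-structured*. Nothing is assumed about the ledger.

**Complexity Measures.** Classes are given by membership algorithms. Tameness and confinement are promises, and Section 7 shows how to guarantee them. In data complexity, $\mathcal K$, $\mathcal P$ and $Q$ are fixed, and the input is a configuration with numbers in binary.

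**Roadmap.** Table 1 summarizes the results.

| Processes | Conjunctive queries | Aggregate queries | Sect. |
|---|---|---|---|
| Well-structured LDBPs | undecidable | decidable, PTime in data | 4, 6 |
| Positive MDBPs | decidable [21] | undecidable | 4 |
| Rowo MDBPs | decidable [21] | decidable | 7 |
| Bounded-depth MDBPs with projection-free rules | not considered | decidable | 7 |

*Table 1. Stability in the presence of fresh values.*

## 4 Undecidable Variants

We first show that the two query columns of Table 1 are independent.

**Theorem 4 (Undecidability).**

a) For a fixed positive MDBP model with one running instance, it is undecidable, given the database, whether the average of a unary relation is stable.

b) Consider LDBPs without tables in which all relations other than $<$ are at most unary. Open stability of the Boolean query $\exists y\,R(y)$ is undecidable for them. So is invariance of the inequality $\sum_y[R(y)]\ge1$.

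The processes in (b) are well-structured, by Lemma 12 below.

*Proof.* a) Consider nondeterministic two-tape automata over disjoint alphabets $\Gamma_1,\Gamma_2$, in which each move reads one letter from one tape. It is undecidable whether such an automaton accepts all of $\Gamma_1^+\times\Gamma_2^+$ [10]. Indeed, for a Post correspondence instance given by non-erasing morphisms $g,h$, such an automaton can accept the pairs $(w,w')$ with $w'\ne g(w)$ or $w'\ne h(w)$.

Given an automaton, add an isolated initial state $u$ with a loop for every letter. Let $s\neq t$ be constants. The database contains:

- $\mathit{Letter}(a)$ for all letters;
- $\Delta(q,a,b,q')$ for all moves, with a constant $\epsilon$ for the idle tape;
- $\mathit{Conf}(q,s,s)$ for all initial states $q$;
- $\mathit{Fin}(q,1)$ for the original final states, together with $\mathit{Fin}(u,3)$ and $\mathit{Out}(2)$.

A fresh instance only executes $\mathit{Raw}(A,X,Y)\leftarrow\mathit{In}(A,X,Y,T),\mathit{Letter}(A)$. The running instance is in a separate part of the graph. It copies $\mathit{Raw}$ to $\mathit{Edge}$ once. With two more rules it adds $\mathit{Edge}(\epsilon,X,X)$ for all endpoints $X$ of edges. It then repeats the rule
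$$\mathit{Conf}(P',X',Y')\leftarrow\mathit{Conf}(P,X,Y),\Delta(P,A,B,P'),\mathit{Edge}(A,X,X'),\mathit{Edge}(B,Y,Y')$$
any number of times, and ends with $\mathit{Out}(W)\leftarrow\mathit{Conf}(P,t,t),\mathit{Fin}(P,W)$.

After $n$ repetitions, $\mathit{Conf}(q,t,t)$ holds iff there are paths from $s$ to $t$ with labels $w_1\in\Gamma_1^+$ and $w_2\in\Gamma_2^+$, of total length at most $n$, such that $(w_1,w_2)$ can lead to $q$. If the automaton accepts all pairs, then $\mathit{Out}(1)$ and $\mathit{Out}(3)$ are written together or not at all, and the average remains 2. If it rejects $(w_1,w_2)$, let fresh instances insert two internally disjoint paths with these labels. Then $\mathit{Out}(3)$ alone can be written.

b) We use the argument known from reset nets [7]. Simulate a two-counter machine, with nullary relations for its states and the sizes of unary relations $C_1,C_2$ for its counters. An increment inserts an unused value and a decrement removes a value. The zero branch of a test on $C_i$ is always enabled, but moves all of $C_i$ into $R$. Initially $R=\{a\}$, and the halting step deletes $a$. Nothing else is ever deleted from $R$. So $R$ can become empty iff the machine halts without taking a wrong zero branch. ∎

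## 5 Finite Bases over Tame Classes

Fix a tame class $\mathcal K$, a tuple $\bar y$ of $d\ge1$ variables, and a finite set $J$. Decidability of $\mathcal K$ is not used in this section.

An execution will be described by quantifier-free functions of $\bar y$, whose number of parameters grows with its length. We show that every family of such functions is spanned by finitely many members. The first task is to decompose a function into pieces with boundedly many parameters.

**Types.** Let $A\subseteq C$. An *atom over* $A$ is an atomic formula whose arguments are variables of $\bar y$ or elements of $A$. The *type* of $\bar b\in C^d$ over $A$ is the set of these atoms that $\bar b$ satisfies. A quantifier-free function with parameters in $A$ depends only on the type over $A$.

A set of atoms over $C$ is *shattered* if each assignment of truth values to it is realized by a tuple in $C^d$.

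We use two classical theorems. An ordered graph is a finite graph with a linear order on its vertices.

- **Nešetřil–Rödl [18].** For all ordered graphs $H,G$ and every $q$, there is an ordered graph $G^*$ with the following property. Every $q$-colouring of the induced copies of $H$ in $G^*$ is constant on those inside some induced copy of $G$.
- **Erdős [8].** For every $g$ there is $\varepsilon>0$ such that, for all large $p$, some graph on $p$ vertices has at least $p^{1+\varepsilon}$ edges and no cycle of length at most $g$.

**Lemma 5 (Bounded Dimension).** There is $v\ge1$ such that no $C\in\mathcal K$ has a shattered set of $v+1$ atoms.

*Proof.* Suppose not. There are finitely many shapes of atoms. Hence one atomic formula $\alpha(\bar y;\bar z)$ has arbitrarily large shattered sets of atoms $\alpha(\bar y;\bar c)$. Put $\ell=d+|\bar z|$.

A *realization* of an ordered graph $G$ is a structure $C\in\mathcal K$ with tuples $\bar t_u=\bar b_u\bar c_u\in C^\ell$, one for each vertex $u$. We require that the tuples cover $C$ and that, for $u<u'$,
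$$C\models\alpha(\bar b_u;\bar c_{u'})\quad\text{iff}\quad uu'\text{ is an edge of }G.$$
By shattering and heredity, every $G$ has a realization.

Call a realization *regular* if, for $u_1<\dots<u_j$ with $j\le r$, the atomic formulas true of $\bar t_{u_1}\cdots\bar t_{u_j}$ depend only on the ordered graph induced on $u_1,\dots,u_j$. The number of possible sets of such formulas is bounded. Applying the Nešetřil–Rödl theorem successively to all $H$ with at most $r$ vertices therefore gives every $G$ a regular realization.

For $n\ge r$, take a regular realization of an ordered graph that contains all ordered graphs with at most $n$ vertices as induced subgraphs. It determines a map from ordered graphs with at most $r$ vertices to sets of atomic formulas. One map occurs for infinitely many $n$. By restriction, every $G$ has a regular realization $C_G$ that obeys this one map.

Atomic formulas have at most $r$ arguments, so $G$ determines $C_G$ and its tuples up to isomorphism. In particular, the tuples of an induced subgraph $H$ of $G$ induce a copy of $C_H$ in $C_G$.

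Let $\mathcal K_g$ consist of the structures that embed in some $C_G$ where $G$ has no cycle of length at most $g$. These classes form a descending chain of downward closed subsets of a well-quasi-order. The chain is therefore constant from some $g$ on. We count the members of $\mathcal K_g$ in two ways.

Let $n\ge g$, and let $X\in\mathcal K_g=\mathcal K_n$ have at most $n$ elements. Then $X$ embeds in some $C_G$ where $G$ has no cycle of length at most $n$. Its image is covered by at most $n$ tuples. Hence $X$ embeds in $C_F$ for an ordered forest $F$ with at most $n$ vertices. There are at most $n(n+1)^n$ such forests, and each $C_F$ has at most $2^{\ell n}$ substructures. So, up to isomorphism, $\mathcal K_g$ has $2^{O(n\log n)}$ members of size at most $n$.

Now take the graph on $\{1,\dots,p\}$ given by Erdős's theorem. Each spanning subgraph $G$ of it can be recovered from $C_G\in\mathcal K_g$ and the list of its tuples. The structure has at most $\ell p$ elements, and there are at most $(\ell p)^{\ell p}$ such lists. Thus $2^{p^{1+\varepsilon}}\le2^{O(p\log p)}$, which fails for large $p$. ∎

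The next lemma is the known algebraic form of the Sauer–Shelah lemma [24].

**Lemma 6 (Interpolation).** Let $A\subseteq C\in\mathcal K$. Every function $C^d\to\mathbb Q$ that depends only on the type over $A$ is a linear combination of functions $[\mu]$, where $\mu$ is a conjunction of at most $v$ atoms over $A$.

*Proof.* The function is a multilinear polynomial in the truth values of the atoms over $A$. For any set $W$ of more than $v$ atoms, some truth assignment to $W$ is not realized. Hence, for some $W_1\subseteq W$,
$$\prod_{\beta\in W_1}[\beta]\prod_{\beta\in W\setminus W_1}(1-[\beta])=0\quad\text{on }C^d.$$
This expresses $\prod_{\beta\in W}[\beta]$ by monomials of smaller degree. Induction on the degree finishes the proof. ∎

**Patterns.** A *pattern* is a pair $\pi=(\gamma(\bar x),f(\bar x;\bar y))$. Here $\gamma$ is a quantifier-free formula and $f$ is a $J$-tuple of quantifier-free functions. The length of $\bar x$ is arbitrary. An *instance* of $\pi$ in $C$ over $A\subseteq C$ is a function
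$$f(\bar a;\cdot)\colon C^d\to\mathbb Q^J,$$
where $\bar a$ has its entries in $A$ and $C\models\gamma(\bar a)$.

**Theorem 7 (Finite Basis).** Every set $\Pi$ of patterns has a finite subset $\Pi_0$ with the following property. For all $S\in\mathcal K$ and nonempty $A\subseteq S$, every instance in $S$ over $A$ of a pattern from $\Pi$ is a linear combination of such instances of patterns from $\Pi_0$.

We argue by leading terms, which meets two obstacles. The identities of Lemma 6 hold in one structure and may fail in a larger one. Also, embeddings need not respect any order on terms. Step 1 removes the first obstacle, and the labels in Step 3 remove the second.

*Proof.* Suppose no finite subset works. Choose successively $\pi_i\in\Pi$, $S_i\in\mathcal K$, a nonempty $A_i\subseteq S_i$, and an instance $f_i$ of $\pi_i$ over $A_i$ that is not spanned by the instances of $\pi_1,\dots,\pi_{i-1}$ over $A_i$.

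*Step 1: Saturation.* There are only finitely many possible types over $A_i$. Among the extensions of $S_i$ in $\mathcal K$, choose one, $C_i$, that realizes the largest number of them. Maximality gives:

> (S) If $e\colon C_i\to C$ is an embedding and $C\in\mathcal K$, then every tuple in $C^d$ has the same type over $e(A_i)$ as some tuple in $e(C_i)^d$.

From now on we evaluate $f_i$ and the other instances over $A_i$ in $C_i$. Let $L_i$ be the span of the instances of $\pi_1,\dots,\pi_{i-1}$ over $A_i$. We still have $f_i\notin L_i$, because a linear relation on $C_i^d$ would restrict to $S_i^d$.

*Step 2: Leading terms.* Put $k=vr$. A *term* over $A_i$ is a triple $(j,\mu,\bar a)$, where $j\in J$, $\bar a\in A_i^k$, and $\mu(z_1,\dots,z_k;\bar y)$ is a conjunction of at most $v$ atomic formulas. It denotes the function whose $j$-th component is $[\mu(\bar a;\cdot)]$ and whose other components are 0. By Lemma 6, the terms over $A_i$ span $f_i$.

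Fix one linear order on the finitely many pairs $(j,\mu)$, and an arbitrary linear order on each $A_i$. Order the terms over $A_i$ lexicographically. Let $s_i=(j_i,\mu_i,\bar a_i)$ be the least term such that $f_i$ is spanned by $L_i$ and the terms up to $s_i$. Let $B_i$ be the span of the terms strictly below $s_i$.

By minimality, and since $f_i\notin L_i$, we have $f_i\notin L_i+B_i$. On the other hand, $f_i\in L_i+B_i+\mathbb Qs_i$. Hence
$$s_i\in L_i+\mathbb Qf_i+B_i,\tag{1}$$
$$s_i\notin L_i+B_i.\tag{2}$$

*Step 3: Transport.* Label each element of $A_i$ by the results of comparing it with the $k$ entries of $\bar a_i$ in the chosen order. Give all elements of $C_i\setminus A_i$ one further label. This uses at most $3^k+1$ labels. Infinitely many indices share the same pair $(j_i,\mu_i)$. Among them there are $i<i'$ with a label-preserving embedding $e\colon C_i\to C_{i'}$.

The labels ensure that $e(A_i)\subseteq A_{i'}$ and $e(\bar a_i)=\bar a_{i'}$. They also determine whether a tuple is lexicographically below $\bar a_i$. So $e$ maps $s_i$ to $s_{i'}$, and maps terms below $s_i$ to terms below $s_{i'}$.

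Write (1) as a linear identity among terms and instances over $A_i$, and apply $e$ to all its parameters. The resulting identity holds on $e(C_i)^d$, since its functions are quantifier-free. These functions depend only on the type over $e(A_i)$. By (S), the identity therefore holds on all of $C_{i'}^d$.

The instances occurring in it are instances of $\pi_1,\dots,\pi_i$ over $A_{i'}$, so they lie in $L_{i'}$. Thus $s_{i'}\in L_{i'}+B_{i'}$, contradicting (2). ∎

## 6 Well-Structured LDBPs

We now describe executions by patterns whose $d$ and $J$ do not depend on the length of the execution.

**Regression.** Let $\rho=t_1\cdots t_n$ be a word of transitions, and let $\bar x$ be the concatenation of disjoint copies of their parameter tuples. A tuple $\bar a$ of values for $\bar x$ determines a sequence of steps $\rho(\bar a)$.

**Lemma 8.** From $\rho$ one can compute the following objects, all evaluated in the initial control structure $S$.

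a) A quantifier-free formula $\gamma^\rho(\bar x)$ that holds at $\bar a$ iff $\rho(\bar a)$ is an execution from $\langle S,m\rangle$. In that case let $\langle S',m'\rangle$ be its result.

b) For each quantifier-free $\varphi$, a quantifier-free $\varphi^\rho$ such that $S'\models\varphi(\bar b)$ iff $S\models\varphi^\rho(\bar a;\bar b)$.

c) For all tables $T,T'$, a quantifier-free function $k^\rho_{T,T'}$ such that
$$m'(T,\bar b)=\sum_{T',\,\bar c}k^\rho_{T,T'}(\bar a;\bar b,\bar c)\,m(T',\bar c).$$
Moreover, $k^\rho_{T,T'}(\bar a;\bar b,\bar c)=0$ unless every entry of $\bar b$ occurs in $\bar a$ or $\bar c$.

*Proof.* For (b), substitute update formulas for atoms, going from the last step to the first. For (a), do this to each execution condition and take the conjunction.

For (c), the empty word has $k_{T,T}=[\bar y=\bar z]$ and $k_{T,T'}=0$ for $T\ne T'$. For a single transition, each posting from $T'$ to $T$ contributes the further summand $c\,[\theta(\bar x,\bar z)\wedge\bar y=\bar u]$. The condition on entries holds by the form of postings. For a word $\rho t$ we have, omitting parameters,
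$$k^{\rho t}_{T,T'}(\bar b,\bar c)=\sum_{T'',\,\bar e}\big(k^t_{T,T''}\big)^\rho(\bar b,\bar e)\;k^\rho_{T'',T'}(\bar e,\bar c).$$

By induction, only tuples $\bar e$ with entries in $\bar a$ or $\bar c$ contribute. List all tuples of variables from $\bar x,\bar z$ of the arity of $T''$. We may replace the sum over $\bar e$ by the sum over this fixed list, multiplying each summand by the truth value of "this tuple differs from all earlier ones". The result is a quantifier-free function. In a nonzero summand, every entry of $\bar b$ is a parameter or an entry of $\bar e$, so the condition on entries is preserved. ∎

**Encoding into Patterns.** By renaming variables and distributing products, write the query as
$$Q(\bar g)=\sum_i c_i\sum_{\bar w}[\varphi_i(\bar g,\bar w)]\prod_{l=1}^{n_i}T_{i,l}(\bar u_{i,l}),$$
where the tuple $\bar w$ may depend on $i$. For each $i$ and each list $\bar T'=(T'_1,\dots,T'_{n_i})$ of tables, put
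$$f^\rho_{i,\bar T'}(\bar x;\bar g,\bar w,\bar z_1,\dots,\bar z_{n_i})=[\varphi_i^\rho(\bar x;\bar g,\bar w)]\prod_{l=1}^{n_i}k^\rho_{T_{i,l},T'_l}(\bar x;\bar u_{i,l},\bar z_l).$$
If $\rho(\bar a)$ leads from $\langle S,m\rangle$ to $\mathcal C'$, then Lemma 8 gives
$$Q(\mathcal C')(\bar g)=\sum_{i,\bar T'}c_i\sum_{\bar w,\bar z_1,\dots,\bar z_{n_i}}f^\rho_{i,\bar T'}(\bar a;\bar g,\bar w,\bar z_1,\dots,\bar z_{n_i})\prod_{l}m(T'_l,\bar z_l).\tag{3}$$

Collect these functions into a tuple $f^\rho$, together with one extra component that is constantly 1. Add dummy variables so that all components have the same number $d\ge1$ of variables besides $\bar x$. Neither $d$ nor the index set $J$ of the components depends on $\rho$. Let $\pi^\rho=(\gamma^\rho,f^\rho)$.

Equation (3) says that the answer after an execution is the image of an instance of $\pi^\rho$ under a linear map. This map depends on the initial configuration, but not on the execution.

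**Theorem 9 (Finite Horizon).** Given a tame class $\mathcal K$, a process model $\mathcal P$ and an aggregate query $Q$, one can compute a number $N$ with the following property. Let $\mathcal C$ be confined to $\mathcal K$, and let $\mathcal C'$ be reachable from $\mathcal C$. Then
$$Q(\mathcal C')=\sum_i\lambda_i\,Q(\mathcal C_i)$$
for finitely many rationals $\lambda_i$ with sum 1 and configurations $\mathcal C_i$ reachable from $\mathcal C$ in at most $N$ steps. In particular, $Q$ is stable in $\mathcal C$ iff no execution of at most $N$ steps changes its answer.

*Proof.* Call $n$ *sufficient* if the following holds for every $S\in\mathcal K$, every word $\rho$ of length $n+1$, and every $\bar a$ with $S\models\gamma^\rho(\bar a)$. With $A$ the set of entries of $\bar a$, the function $f^\rho(\bar a;\cdot)$ is spanned by the instances over $A$ of the patterns of words of length at most $n$.

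*Some number is sufficient.* Apply Theorem 7 to the set of all $\pi^\rho$. Choose a word for each pattern in $\Pi_0$, and let $n$ bound their lengths.

*Sufficiency is decidable.* Fix $n$. There are finitely many words to consider, and $|A|$ has a computable bound. Given $S$ and $\bar a$, restrict $S$ to $A$ and the entries of one tuple of each type over $A$ that is realized in $S$. The restriction belongs to $\mathcal K$, and its size has a computable bound. The same parameter tuples over $A$ give instances in it, and these instances satisfy the same linear relations as in $S$. It is therefore enough to list the members of $\mathcal K$ up to that size and solve finitely many systems of linear equations.

*The least sufficient number $N$ is as required.* We use induction on the length $n$ of an execution from $\mathcal C$ to $\mathcal C'$. For $n\le N$ there is nothing to prove.

Otherwise, let $\rho(\bar a)$ be the last $N+1$ steps, and let $\langle S,m\rangle$ be the configuration before them. Confinement gives $S\in\mathcal K$. Hence
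$$f^\rho(\bar a;\cdot)=\sum_i\lambda_i\,f^{\rho_i}(\bar a_i;\cdot),$$
where each $\rho_i(\bar a_i)$ is an execution from $\langle S,m\rangle$ with at most $N$ steps. The constant component shows that $\sum_i\lambda_i=1$.

By (3), $Q(\mathcal C')$ is the same affine combination of the answers after the executions $\rho_i(\bar a_i)$. Their results are reachable from $\mathcal C$ in fewer than $n$ steps, so the induction hypothesis applies to them. ∎

**Small Counterexamples.** Theorem 9 bounds the number of steps. We also need to bound the number of values involved. Let $p$ be the largest number of parameters of a transition, and put $M=pN+d$. Write $\mathcal C|_X$ for the restriction of the control structure and the ledger to $X$.

**Lemma 10.** Let $\mathcal C$ be confined to $\mathcal K$, and suppose $Q$ is not stable in $\mathcal C$. For every set $X$ of elements there is a set $Y$ of at most $M$ elements such that some execution of at most $N$ steps from $\mathcal C|_{X\cup Y}$ changes the answer.

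*Proof.* By Theorem 9, an execution $\rho(\bar a)$ of at most $N$ steps changes the answer at some group $\bar b$. Let $X_0$ consist of $X$ and the entries of $\bar a$ and $\bar b$. For each set $Z$ of other elements, $\rho(\bar a)$ is also an execution from $\mathcal C|_{X_0\cup Z}$. Let $\Delta(Z)$ be the change that it causes there at $\bar b$.

Subtract (3) for the empty word from (3) for $\rho$. Each summand involves at most $d-|\bar g|$ elements outside $X_0$. Its value is the same in all restrictions that contain these elements. Grouping the summands by the set $W$ of these elements gives
$$\Delta(Z)=\sum_{W\subseteq Z,\ |W|\le d-|\bar g|}\delta(W),$$
where $\delta(W)$ does not depend on $Z$.

Since the change in $\mathcal C$ is nonzero, some $\delta(W)$ is nonzero. For an inclusion-minimal such $W$ we have $\Delta(W)=\delta(W)\ne0$. Let $Y$ consist of $W$ and the entries of $\bar a$ and $\bar b$. ∎

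**Theorem 11 (Decidability).** Let $\mathcal K$ be tame.

a) Open stability of aggregate queries is decidable for configurations all of whose paddings are confined to $\mathcal K$. Its data complexity is in PTime.

b) Uniform stability is decidable over every decidable hereditary class $\mathcal I$ whose configurations are confined to $\mathcal K$.

c) In both settings, given queries $Q_1,\dots,Q_s$, one can compute a basis of the space of all $\lambda\in\mathbb Q^s$ for which $\sum_i\lambda_iQ_i$ is stable.

*Proof.* a) Apply Lemma 10 to a padding, with $X$ the original universe. It shows that we need only check paddings with at most $M$ new elements, and executions of at most $N$ steps.

Treat the new cells of input tables as indeterminates. For fixed $M$ and $N$, there are then polynomially many paddings up to isomorphism, and polynomially many executions from each. Run each execution symbolically. Cells hold affine forms, and the change of the answer at each group is a polynomial of bounded degree, computable in polynomial time. The query is stable iff all these polynomials are zero.

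b) Apply Lemma 10 with $X=\emptyset$, and run the same test on the members of $\mathcal I$ with at most $M$ elements.

c) The patterns do not depend on the coefficients $c_i$ of the query. So the same $N$ and $M$ work for all $\lambda$, and the tests become finitely many linear equations in $\lambda$. ∎

Applied to products of given aggregates, part (c) computes all conserved polynomials in them up to any chosen degree.

**Combined Complexity.** Coverability in reset Petri nets is Ackermann-hard [22]. Represent places by unary relations and resets by bulk deletions, and set a flag $\mathit{Goal}$ when the target is covered. Then coverability is the failure of open stability for $[\mathit{Goal}]$. So the combined complexity is not primitive recursive, and neither is any general bound on $N$. This cost is independent of the data.

## 7 Bounded-Depth Processes

We now give a tame class suited to business data. A structure has *depth $h$ with $c$ exceptions* if $<$ linearly orders its timestamps and there are a set $Z$ of at most $c$ elements and a rooted forest on the other elements such that:

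- every branch has at most $h$ nodes;
- every timestamp outside $Z$ is a root;
- in every fact other than a comparison, the arguments outside $Z$ lie on one branch.

The hierarchy of customers, orders and items has depth 3. The set $Z$ can hold a catalogue with arbitrary relations. The next lemma is a variant of Ding's theorem [6]. It uses Higman's lemma [14]: finite sequences over a well-quasi-order are well-quasi-ordered by subsequence embedding.

**Lemma 12.** For all $h$ and $c$, the structures of depth $h$ with $c$ exceptions form a tame class.

*Proof.* Membership is decidable by exhaustive search. Restricting $Z$ and the ancestor relation shows heredity.

Consider an infinite sequence of labelled members. Passing to a subsequence, assume that the labelled structures on their sets $Z$ coincide. Extend the label of each node by the isomorphism type of the tuple formed by $Z$ and the path from the root to that node. There are still finitely many labels.

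By induction on $h$ and Higman's lemma, labelled trees of height at most $h$ are well-quasi-ordered by injections that preserve roots, parents and labels. List the trees of each structure, beginning with those rooted at timestamps in increasing order. Apply Higman's lemma once more.

This yields an injection from one structure into a later one that fixes $Z$ and respects labels, ancestors and the order of timestamp roots. By the extended labels, it preserves and reflects all facts on $Z$ and a single branch. Other tuples carry no facts except comparisons of roots. So it is an embedding. ∎

**Parallel Activities.** A process stays in such a class if it attaches only unused identifiers below existing nodes, up to a fixed level, and writes control facts only along branches.

Each process instance may then run an arbitrary, possibly unbounded, Petri net. A token is a child of the instance, and its place is a unary relation. A parallel split creates several children. A join consumes several children of the same instance. Cancelling a region of the net is a bulk deletion. Instances interact through the control facts on their ancestors and through existential conditions on other branches. Theorem 11 applies to all such processes.

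Similarly, Petri nets with ordered data [17] have depth 2, with tokens as children of their data values. Resets and transfers between places are quantifier-free updates. Thus one can decide whether such a net conserves, say, the number of pairs of tokens on two given places that carry the same value.

**MDBPs.** On MDBPs we consider grouped sums of a polynomial in the numeric variables, taken over a safe quantifier-free condition. A writing rule is *projection-free* if every variable of its body occurs in its head or in a positive $\mathit{In}$-atom. An instance is *active* if it was running initially or has traversed an edge.

**Corollary 13.** Stability of these aggregate queries is decidable for:

a) all rowo MDBPs;

b) MDBPs with projection-free rules, given $h$ and $c$ such that the relations that are read, together with the records of the active instances, always have depth $h$ with $c$ exceptions.

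Negation, cycles, and both running and fresh instances are allowed in both cases.

*Proof.* Relations that are read become control relations, and all others become 0/1 tables. An input table holds the numeric values of timestamps. For a given padding, the values consistent with its order form a nonempty open set. A polynomial vanishes on this set iff it is zero, so requiring consistency does not affect stability.

Instances may wait at the start place. We can therefore merge the start of an instance with its first traversal, and require only that its timestamp is not before the initial time.

For (b), represent an active instance by an unused identifier, kept apart from data values by unary marks. One control fact links it to its record, and a unary fact gives its place. Putting the identifier below the deepest non-exceptional entry of the record, or making it a root if there is none, gives depth $h+1$. A traversal takes the identifier, the record and the variables of the condition as parameters. Its update is quantifier-free because the rule is projection-free.

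For (a), instances do not influence each other. What an instance writes depends only on its record and on the set of edges it traverses. Name all values of the initial configuration, the process and the query by constants. An existential variable in a condition or rule ranges over these constants and the record, so it can be replaced by a finite disjunction.

For each set of edges used by a walk from the start place, introduce one transition. It takes a record as parameter, checks the conditions of these edges and performs their insertions at once. The places of the finitely many running instances are kept in nullary relations. No fresh record is stored, so the control structure has depth 1 with the named values as exceptions.

In both cases Lemma 12 and Theorem 11(a) apply. ∎

## 8 Related Work

Query stability over processes is due to Savković, Marengo and Nutt [21]. The same notion appears as *free termination* in the work of Power, Koutris and Hellerstein [19], who study its algebraic properties and give algorithms for finite state spaces. Cohen, Sagiv and Nutt [4] decide equivalence of count and sum queries with negation by reduction to small databases. Lemma 10 is in that spirit.

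Among *well-structured* models [1, 9], the closest are nets with data [17] and the relational artifact systems of Calvanese et al. [3]. The latter also combine existential conditions with bulk updates, and they decide existential safety properties under structural restrictions. Hierarchical artifact systems [5] support temporal properties and arithmetic. The properties verified in these works do not aggregate over the unbounded relations. For a query consisting of one nullary flag, Theorem 9 reduces to the familiar termination of backward coverability analysis.

In *invariant generation*, Karr [16] and Hrushovski et al. [15] compute the affine and the polynomial invariants of affine programs. Goubault-Larrecq [13] combines polynomial programs with well-quasi-ordered components. These programs have finitely many numeric variables. Our ledgers and query answers have unboundedly many, indexed by the data on which the control operates.

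The algebraically closest work concerns *sets with atoms*. With static control and trivial conditions, a ledger is essentially a weighted register automaton without guessing. Bojańczyk, Klin and Moerman [2] decide equivalence of these automata over equality and order. Ghosh and Lasota [11] and Ghosh and Lopez [12] obtain finite and computable bases of equivariant polynomial ideals. Their variables come from a fixed well-structured domain that is ordered or can be suitably ordered. Their applications include nonlinear updates, which we do not treat. In our setting the process tests and rewrites the structure itself, and a query sums over all the tuples that a bulk update affects.

Several ingredients of our proof are borrowed. Arguing by leading terms over a well-quasi-order follows [11, 20]. The regular realizations in Lemma 5 are a finite form of ordered graph indiscernibles [23], and Lemma 6 is known [24]. Theorem 7 joins these ingredients through the saturation step and the comparison labels, so that it needs neither amalgamation nor an order on the class.

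## 9 Discussion and Conclusion

**Discussion.** For well-structured processes, one can decide whether the size of a relation stays constant, but not whether the relation stays nonempty. Theorem 9 explains the difference. Linear equalities are preserved by affine combinations, whereas inequalities are not, because the coefficients may be negative. For the same reason the method does not cover DISTINCT, MIN or MAX. It also does not tell an empty group from a group whose sum is 0.

**Contributions.** (1) The well-quasi-order hypothesis that makes coverability decidable also gives a computable, data-independent horizon for aggregate queries. (2) Under this hypothesis, stability is in polynomial time in the data, with negated atoms, deletions, parallel activities and linear aggregates in rules. Conservation laws of a given shape can be computed. (3) In the model of [21], aggregate stability is decidable for rowo processes and undecidable for positive ones.

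**Open Questions.** We prove no upper bound on $N$ beyond computability. It would be interesting to know whether, for natural tame classes, aggregate stability has the same combined complexity as coverability. We also do not know whether postings may spread one cell over unboundedly many others, as prefix sums do. The proof of Lemma 8 does not extend to them. Finally, the question of [21] about how far an unstable answer can move is not answered here.

## References

1. P. A. Abdulla, K. Čerāns, B. Jonsson, Y.-K. Tsay. General decidability theorems for infinite-state systems. *LICS*, 1996.
2. M. Bojańczyk, B. Klin, J. Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. *LICS*, 2021.
3. D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, A. Rivkin. Verification of data-aware processes via array-based systems. arXiv:1806.11459, 2018.
4. S. Cohen, Y. Sagiv, W. Nutt. Equivalences among aggregate queries with negation. *ACM Trans. Comput. Log.* 6(2), 2005.
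5. A. Deutsch, Y. Li, V. Vianu. Verification of hierarchical artifact systems. *PODS*, 2016.
6. G. Ding. Subgraphs and well-quasi-ordering. *J. Graph Theory* 16, 1992.
7. C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. *ICALP*, 1998.
8. P. Erdős. Graph theory and probability. *Canad. J. Math.* 11, 1959.
9. A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! *Theor. Comput. Sci.* 256, 2001.
10. P. C. Fischer, A. L. Rosenberg. Multitape one-way nonwriting automata. *J. Comput. Syst. Sci.* 2, 1968.
11. A. Ghosh, S. Lasota. Equivariant ideals of polynomials. *LICS*, 2024. arXiv:2402.17604.
12. A. Ghosh, A. Lopez. Computability of equivariant Gröbner bases. arXiv:2507.08990, 2025.
13. J. Goubault-Larrecq. Noetherian spaces in verification. *ICALP*, 2010.
14. G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.
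15. E. Hrushovski, J. Ouaknine, A. Pouly, J. Worrell. Polynomial invariants for affine programs. *LICS*, 2018.
16. M. Karr. Affine relationships among variables of a program. *Acta Informatica* 6, 1976.
17. R. Lazić, T. Newcomb, J. Ouaknine, A. W. Roscoe, J. Worrell. Nets with tokens which carry data. *Fundam. Inform.* 88, 2008.
18. J. Nešetřil, V. Rödl. Partitions of finite relational and set systems. *J. Combin. Theory Ser. A* 22, 1977.
19. C. Power, P. Koutris, J. M. Hellerstein. The free termination property of queries over time. *ICDT*, 2025. arXiv:2502.00222.
20. S. Sam, A. Snowden. Gröbner methods for representations of combinatorial categories. *J. Amer. Math. Soc.* 30, 2017.
21. O. Savković, E. Marengo, W. Nutt. Query stability in monotonic data-aware business processes. *ICDT*, 2016. Extended version: arXiv:1512.06912.
22. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.
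23. L. Scow. Characterization of NIP theories by ordered graph-indiscernibles. *Ann. Pure Appl. Logic* 163, 2012.
24. R. Smolensky. Well-known bound for the VC-dimension made easy. *Comput. Complexity* 6, 1997.
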